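# Reasoning about Expected Distance, Probability and Set Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee proved weak completeness for a logic of linear inequalities between expected distances, and asked whether its extensions by probability and by distance have complete axioms. We give finitary, sound and weakly complete systems for the extensions by probability, by the infimum distance between sets, and by both. The models are probability spaces with a 1-bounded pseudometric or metric. The systems with set distance use a rule with fresh letters. One further axiom scheme gives completeness for finite metric spaces. One infinitary rule gives strong completeness for countable sets of premises, when general σ-algebras are allowed. With rational coefficients, satisfiability is NP-complete without set distance and ∃ℝ-complete with it.

## 1 Introduction

Logics of linear inequalities have complete axioms for probabilities and belief functions (Fagin, Halpern, & Megiddo 1990) and for expectations (Halpern & Pucella 2002). Distance has been treated by modal logics (Kutz *et al.* 2003), and by a strongly complete logic that compares the distance between two propositions with rational constants (Stojanović, Ikodinović, & Djordjević 2018). The first group of systems has no metric, and the second has no probability.

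Lee (2006) connected the two through the term $ED(\varphi)$, the expected distance from a random point to the set where $\varphi$ holds. His main theorem says that the axioms of doubt functions are sound and weakly complete for linear inequalities between such terms. His language cannot mention the probability $Pr$ or the distance $D$ separately. He reports that adding these symbols increases the expressive power, and asks whether the extended languages have complete axioms. We know of no earlier answer. The question does not fix the meaning of $D$, and we take $D(\varphi,\psi)$ to be the usual infimum distance between two sets.

Probability alone is not hard to add, because the distributions that dominate a belief function have a classical description (Dempster 1967). The difficulty comes from $D$. It constrains the distances at every single point, while $ED$ records only their averages. The resulting constraints are also nonlinear. We will see that a linear formula in $ED$ and $D$ defines multiplication, so that no finite list of linear constraints suffices, even for two propositional letters.

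In this paper we answer Lee's question for all three extensions (Theorem 8). The systems are finitary, stay inside the linear language, and assume only linear arithmetic. We also axiomatize finite metric spaces, for which Lee's axioms are incomplete. With an infinitary rule and general σ-algebras, we obtain strong completeness for countable sets of premises (Theorem 12). Finally we determine the complexity of satisfiability for rational coefficients (Theorem 14).

Several of the methods have precedents. Rules with fresh letters go back to Gabbay (1981), and Burgess (2010) used such a rule to split events in comparative probability. The infinitary rule and its Lindenbaum construction are standard in probability logic (Ognjanović, Rašković, & Marković 2016). Real algebra has been used to prove completeness for probability languages that contain multiplication (Fagin, Halpern, & Megiddo 1990; Ibeling *et al.* 2023). The latter paper also studies the division between NP and ∃ℝ for probability languages.

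## 2 Expected distance and set distance

Let $\Pi$ be a countably infinite set of letters. Propositional formulas are built from $\Pi$, $\top$ and $\bot$ with the Boolean connectives. An infimum of distances over the empty set is taken to be 1.

**Definition 1.** *A* structure *$M=(\Omega,\mathcal F,P,d,\pi)$ consists of a probability space, a pseudometric $d\le 1$ on $\Omega$, and a valuation $\pi(x)$ of $\Pi$ for each $x\in\Omega$. Let $\varphi^M$ be the set of points where $\varphi$ is true, and let $d(x,\varphi)=\inf_{y\in\varphi^M}d(x,y)$. We require every $\varphi^M$ and every $d(\cdot,\varphi)$ to be measurable. The* basic terms *and their values in $M$ are*

$$ED(\varphi)=\int_\Omega d(x,\varphi)\,dP,\qquad Pr(\varphi)=P(\varphi^M),\qquad D(\varphi,\psi)=\inf_{x\in\varphi^M,\ y\in\psi^M}d(x,y).$$

*The structure is* metric *if $d$ is a metric. It is* finite *or* countable *if $\Omega$ is so and all its subsets are measurable.*

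Lee makes all subsets measurable and uses minima in place of infima. Finite structures satisfy both conventions, and Theorem 4 will show that finite structures suffice for any single formula.

At every point $x$ we have

$$d(x,\varphi\vee\psi)=\min(d(x,\varphi),d(x,\psi)),\qquad d(x,\varphi)+d(x,\psi)\ge D(\varphi,\psi).\tag{1}$$

Lee's inclusion-exclusion inequality follows from the first of these, from $d(x,\bigwedge_i\varphi_i)\ge\max_i d(x,\varphi_i)$, and from the identity

$$\max_{1\le i\le n}\alpha_i=\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{|I|+1}\min_{i\in I}\alpha_i .\tag{2}$$

The second part of (1) gives an inequality of another kind.

**Theorem 1 (Triangle inequality).** *In every structure,*

$$ED(\chi\vee\varphi)+ED(\chi\vee\psi)\ \ge\ ED(\chi)\cdot D(\varphi,\psi).\tag{3}$$

*Proof.* For $\alpha,\beta\in[0,1]$ we have $\min(\alpha,\beta)\ge\alpha\beta$. By (1),

$$d(x,\chi\vee\varphi)+d(x,\chi\vee\psi)\ge d(x,\chi)\bigl(d(x,\varphi)+d(x,\psi)\bigr)\ge d(x,\chi)\,D(\varphi,\psi).$$

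Now integrate. □

## 3 Distance profiles

Fix $\Pi_0\subseteq\Pi$. Let $U=\{0,1\}^{\Pi_0}$ be the compact space of its valuations, and let $B=B(\Pi_0)$ be the algebra of formulas over $\Pi_0$ up to equivalence. We identify $B$ with the algebra of clopen subsets of $U$.

**Definition 2.** *A* gap function *is a map $\delta:B\times B\to\mathbb R$ such that*

- G1. $\delta(a,b)=\delta(b,a)$.
- G2. $\delta(\bot,b)=1$ *and* $\delta(\top,\top)=0$.
- G3. $\delta(a\vee a',b)=\min(\delta(a,b),\delta(a',b))$.
- G4. *If* $\delta(a,b)<1$ *then* $\delta(a,a)=0$.

By G1 and G3, $\delta$ is nonincreasing in each argument. By G2, its values therefore lie in $[0,1]$.

Next we describe a point by its distances to sets, much as Katětov (1988) describes a point by its distances to other points.

**Definition 3.** *A map $v:B\to[0,1]$ is* minitive *if $v(\bot)=1$ and $v(a\vee b)=\min(v(a),v(b))$. A* profile *is a pair $(u,v)$, where $u\in U$, $v$ is minitive, and $v(a)=0$ whenever $u\in a$. It* respects *$\delta$ if $v(a)+v(b)\ge\delta(a,b)$ for all $a,b$.*

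The profiles form a closed subset $K$ of $U\times[0,1]^B$, so $K$ is compact and metrizable. Those that respect $\delta$ form a closed subset $K_\delta$. A *representing pair* $(\delta,\mu)$ consists of a gap function and a Borel probability measure on $K$ with $\mu(K_\delta)=1$. Its *values* are

$$ED(a)=\int v(a)\,d\mu,\qquad Pr(a)=\mu\{(u,v):u\in a\},\qquad D(a,b)=\delta(a,b).\tag{4}$$

For a minitive $v$, a gap function $\delta$ and $w,w'\in U$, put

$$\hat v(w)=\sup_{a\ni w}v(a),\qquad \hat\delta(w,w')=\sup_{a\ni w,\ b\ni w'}\delta(a,b).$$

**Lemma 2.** *If $v(a)<1$, then $\hat v(w)=v(a)$ for some $w\in a$. If $\delta(a,b)<1$, then $\hat\delta(w,w')=\delta(a,b)$ for some $w\in a$ and $w'\in b$.*

*Proof.* Suppose that the first claim fails. The set $a$ is nonempty, and each of its points lies in some $c$ with $v(c)>v(a)$. Finitely many such sets $c_i$ cover $a$. Then $v(a)\ge\min_i v(c_i)>v(a)$, which is impossible.

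For the second claim, apply the first to $\delta(\cdot,b)$. We obtain $w\in a$ such that $v'(c)=\sup_{a'\ni w}\delta(a',c)$ satisfies $v'(b)=\delta(a,b)$. The sets $a'\ni w$ are closed under intersection, and $\delta(a',c)$ does not decrease when $a'$ shrinks. So this supremum commutes with binary minima, and $v'$ is minitive. Apply the first claim to $v'$ and $b$. □

**Theorem 3 (Representation).** *On the basic terms over $\Pi_0$, every structure has the values of some representing pair, and every representing pair has the values of some metric structure. If $\Pi_0$ is finite and $\mu$ has finite support, then the values of $(\delta,\mu)$ are those of*

1. *a countable metric structure;*
2. *a finite structure;*
3. *a finite metric structure, provided that $\delta(a,\neg a)>0$ for all $a$.*

*Proof.* Given a structure, let $\delta=D$. Let $\mu$ be the image of $P$ under the measurable map $x\mapsto(\pi(x)|_{\Pi_0},d(x,\cdot))$. Conditions G1–G4 are immediate, and (1) shows that the map takes values in $K_\delta$.

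For the converse we use a disjoint union of *stars*. A star has a centre of length $\ell=0$ and leaves of lengths $\ell\ge0$. Distinct points $y,z$ of one star have distance $\min(1,\ell(y)+\ell(z))$. Points of different stars have distance 1. This is a pseudometric, and it is a metric if all leaves have positive length. Each point has a label in $U$, which gives its valuation. Letters outside $\Pi_0$ are false everywhere.

Let $S$ be the support of $\mu$, so that $S\subseteq K_\delta$. Let $E=\{1,\frac12,\frac13,\dots\}$. We take stars of two kinds.

- For each $(u,v)\in S$, take a star with centre labelled $u$. For each $w$ with $\hat v(w)<1$ and each $\varepsilon\in E$, it has a leaf labelled $w$ of length $\hat v(w)+\varepsilon$.
- For each $(w,w')$ with $\hat\delta(w,w')<1$ and each $\varepsilon\in E$, take a star with centre labelled $w$. It has one leaf, labelled $w'$, of length $\hat\delta(w,w')+\varepsilon$.

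Identify $S$ with the set of centres of the first kind. Call $X\subseteq\Omega$ measurable if $X\cap S$ is Borel, and put $P(X)=\mu(X\cap S)$.

In the star of $(u,v)$, every point with label in $a$ has length at least $v(a)$. So its centre $x$ satisfies $d(x,a)\ge v(a)$. Equality follows from Lemma 2 if $v(a)<1$, and is trivial otherwise. This proves the measurability requirements and the first two equations of (4).

Now let $y\in a^M$ and $z\in b^M$. We claim that $d(y,z)\ge\delta(a,b)$. This is clear for points of different stars. For distinct points of a star of the first kind, use $\ell(y)+\ell(z)\ge v(a)+v(b)\ge\delta(a,b)$. For distinct points of a star of the second kind, use G1 and the definition of $\hat\delta$. If $y=z$, its label lies in $c=a\wedge b$. According to the kind of star, we have

$$\delta(c,\top)\le v(c)+v(\top)=v(c)<1\qquad\text{or}\qquad\delta(c,\top)\le\hat\delta(w,w')<1 .$$

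By G4, $\delta(a,b)\le\delta(c,c)=0$. This proves the claim, so $D(a,b)\ge\delta(a,b)$. Lemma 2 and the stars of the second kind give the reverse inequality.

If $\Pi_0$ and $S$ are finite, this structure is countable. The same proof with $E=\{0\}$ gives a finite structure. In that structure, a leaf with the same label as its centre has length 0 (by G4 for the second kind), and we may delete it. Any other leaf, with label $w'$ and centre labelled $w$, has length at least $\delta(\{w\},\{w'\})\ge\delta(\{w\},\neg\{w\})$. This proves item 3. □

**Theorem 4.** *On the basic terms over a finite set of letters, arbitrary structures, finite structures and countable metric structures realize the same values.*

*Proof.* By Carathéodory's theorem, the mean of a bounded random vector in $\mathbb R^N$ is a convex combination of at most $N+1$ of its values. So in (4) we may replace $\mu$ by a finitely supported measure on $K_\delta$. Now apply Theorem 3. □

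Two simple families will be useful when $\Pi_0$ is finite. For nonempty $F\subseteq U$, let $v_F(a)$ be 0 if $a$ meets $F$, and 1 otherwise. Then $(u,v_F)$ is a profile for each $u\in F$. For $\theta\in[0,1]$, let $\delta_\theta(a,b)$ be 0 if $a$ and $b$ meet, $\theta$ if they are disjoint and nonempty, and 1 if one of them is empty. Each $\delta_\theta$ is a gap function, and every profile respects $\delta_0$.

The next example shows that the inequalities (3) do not ensure that given values of $ED$ and $D$ fit together.

**Example 1.** Take three letters, and number their valuations $0,\dots,7$. Let

$$ED=\tfrac13\bigl(v_{\{0\}}+v_{\{0,1,2\}}+v_{\{0,3,4\}}\bigr).$$

By Theorem 3 with $\delta_0$, this is an expected distance function. Let $D$ be the gap function that is 1 on the unordered pairs $\{1\},\{2\}$ and $\{3\},\{4\}$, and 0 on all other pairs of nonempty sets.

These values satisfy (3). By symmetry, the only case to check is $\varphi=\{1\}$, $\psi=\{2\}$ and $0\notin\chi$. In the left side minus the right side, the three summands of $ED$ contribute $\frac13$, at least $-\frac13$, and at least 0.

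However, no structure has these values. Let $H(v)$ be the maximum of $v(\{i,j\})$ over $i\in\{1,2\}$ and $j\in\{3,4\}$. By (2), $H$ is a fixed linear combination of the numbers $v(a)$. So its mean is determined by $ED$, and equals $\frac13$. But $H\ge\frac12$ on every profile that respects $D$.

## 4 Products with two-point spaces

We need two further devices. One divides the probability according to which of two sets is nearer, and so makes the comparisons in Example 1 visible. The other expresses the product in (3) by linear conditions.

**Definition 4.** *We use the following conditions on the values of basic terms.*

$$\begin{aligned}
Sep(\chi):\quad& ED(\chi)+ED(\neg\chi)=1\\
Const(\rho):\quad& ED(\rho)=0\ \vee\ \bigl(ED(\neg\rho)=0\wedge ED(\rho)=D(\rho,\neg\rho)\bigr)\\
Fac(s,t;\chi,\rho):\quad& Sep(\chi)\wedge Const(\rho)\wedge ED(\chi)=s\wedge ED(\rho)=t\\
Near(\varphi,\psi;q):\quad& Sep(q)\wedge ED(\neg q\vee\varphi)=ED(\neg q\vee\varphi\vee\psi)\wedge ED(q\vee\psi)=ED(q\vee\varphi\vee\psi)\\
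Mark(\varphi;q):\quad& Sep(q)\wedge Pr(q\leftrightarrow\varphi)=1
\end{aligned}$$

**Lemma 5.** *If $Fac(s,t;\chi,\rho)$ holds in a structure, then $ED(\chi\vee\rho)=s\cdot t$ there.*

*Proof.* At every point, one of $d(x,\chi)$ and $d(x,\neg\chi)$ is 0, and the other is at most 1. So $Sep(\chi)$ implies that $d(x,\chi)\in\{0,1\}$ almost surely.

Also $d(x,\rho)=t$ almost surely. This is clear if $ED(\rho)=0$. Otherwise $d(x,\neg\rho)=0$ almost surely. Then (1) gives $d(x,\rho)\ge D(\rho,\neg\rho)=ED(\rho)$ almost surely, which forces equality almost surely.

Therefore $d(x,\chi\vee\rho)=t\cdot d(x,\chi)$ almost surely, and we integrate. □

**Lemma 6.** *Let $M$ be a structure, let $\alpha,\beta\in[0,1]$, and let $q,r$ be distinct letters that do not occur in $\varphi,\psi$.*

1. *Some structure satisfies $Fac(\alpha,\beta;q,r)$ and agrees with $M$ on all basic terms without $q,r$.*
2. *Each of $Near(\varphi,\psi;q)$ and $Mark(\varphi;q)$ holds in some structure that agrees with $M$ on all basic terms without $q$.*

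*If $M$ is a finite metric structure, the new structures can be chosen so too.*

*Proof.* For item 1, take $\Omega\times\{0,1\}\times\{0,1\}$ with

$$d'\bigl((x,i,j),(y,i',j')\bigr)=\max\bigl(d(x,y),\ |i-i'|,\ \beta|j-j'|\bigr).$$

Use the product measure under which $x$ has law $P$, $i=1$ with probability $\alpha$, and $j=0$ surely. Let $q$ mean $i=0$, let $r$ mean $j=1$, and evaluate the other letters at $x$. Then $ED(q)=\alpha$, $ED(\neg q)=1-\alpha$, $ED(\neg r)=0$ and $ED(r)=D(r,\neg r)=\beta$. When $\beta=0$, omit the last factor and make $r$ true everywhere instead.

For item 2, let $X\subseteq\Omega$ be measurable. Take $\Omega\times\{0,1\}$ with distance $\max(d(x,y),|i-i'|)$, and use the image of $P$ under $x\mapsto(x,1_X(x))$. Let $q$ mean $i=1$, and evaluate the other letters at $x$. Then $Sep(q)$ holds. For every $\xi$ without $q$,

$$ED(\neg q\vee\xi)=\int_X d(x,\xi)\,dP,\qquad ED(q\vee\xi)=\int_{\Omega\setminus X}d(x,\xi)\,dP .$$

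The choice $X=\{x:d(x,\varphi)\le d(x,\psi)\}$ gives $Near$, and $X=\varphi^M$ gives $Mark$.

In both constructions, a formula without the reinterpreted letters defines a cylinder over its old extension. Hence the old distances and probabilities are preserved. Every new function $d'(\cdot,\xi)$ is obtained from old distance functions and the new coordinates by finitely many maxima and minima, so it is measurable. Both constructions preserve finiteness and the metric property. □

## 5 Axiomatizing the extended languages

### 5.1 Syntax and semantics

**Definition 5.** *Each of the languages $\mathcal L^{ED}$, $\mathcal L^{ED,Pr}$, $\mathcal L^{ED,D}$ and $\mathcal L^{ED,Pr,D}$ uses the basic terms named in its superscript. A* term *is a real linear combination of basic terms. A* formula *is a Boolean combination of inequalities $t\ge\alpha$, where $t$ is a term and $\alpha\in\mathbb R$.*

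We use the usual abbreviations for $=$, $\le$, $<$, $>$ and for comparisons of two terms. An equation $s=\min(t,t')$ abbreviates $s\le t\wedge s\le t'\wedge(s=t\vee s=t')$. Truth in a structure is determined by the values in Definition 1. A formula is *valid* if it is true in all structures.

The conditions of Definition 4 are formulas. For basic terms $s,t,z$, the notation

$$[s\cdot t=z]$$

stands for any formula $Fac(s,t;\chi,\rho)\wedge ED(\chi\vee\rho)=z$. In an axiom scheme, $\chi$ and $\rho$ may be chosen separately for each bracket.

### 5.2 Axioms

The first two groups form Lee's system. Group I and the first three axioms of group III come from Fagin, Halpern, & Megiddo (1990).

I. $Axiom_L$: propositional tautologies, modus ponens, and all instances of valid formulas about real linear inequalities.

II. $Axiom_{ED}$: axioms for expected distance.

1. $ED(\top)=0$, $ED(\bot)=1$ and $ED(\varphi)\ge0$.
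2. (inclusion-exclusion) $ED(\bigwedge_{i=1}^n\varphi_i)\ge\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{|I|+1}ED(\bigvee_{i\in I}\varphi_i)$.
3. (substitution) $s=s'$, if the basic term $s'$ is obtained from $s$ by replacing arguments with propositionally equivalent ones.

III. $Axiom_{Pr}$: axioms for probability.

1. $Pr(\varphi)\ge0$.
2. $Pr(\top)=1$.
3. $Pr(\varphi)=Pr(\varphi\wedge\psi)+Pr(\varphi\wedge\neg\psi)$.
4. (domination) $ED(\varphi)\le Pr(\neg\varphi)$.

IV. $Axiom_D$: axioms for set distance.

1. $D(\varphi,\psi)=D(\psi,\varphi)$.
2. $D(\bot,\psi)=1$ and $D(\top,\top)=0$.
3. $D(\varphi\vee\varphi',\psi)=\min(D(\varphi,\psi),D(\varphi',\psi))$.
4. $D(\varphi,\psi)<1\to D(\varphi,\varphi)=0$.

V. $Axiom_\times$: axioms for products. Here $s,t,z$, with or without indices, are basic terms.

1. (unit) $[s\cdot ED(\bot)=z]\to z=s$.
2. (exchange) $[t\cdot z=z_1]\wedge[s\cdot z_1=z_2]\wedge[s\cdot z=z_3]\wedge[t\cdot z_3=z_4]\to z_2=z_4$.
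3. (sign) For real $\alpha_i,\beta_j$, with $\rhd$ either $\ge$ throughout or $>$ throughout,
$$\bigwedge_{i,j}[s_i\cdot t_j=z_{ij}]\ \wedge\ \sum_i\alpha_is_i\rhd0\ \wedge\ \sum_j\beta_jt_j\rhd0\ \to\ \sum_{i,j}\alpha_i\beta_jz_{ij}\rhd0 .$$
4. (triangle) $[ED(\chi)\cdot D(\varphi,\psi)=z]\to ED(\chi\vee\varphi)+ED(\chi\vee\psi)\ge z$.

VI. The rule *Fresh*: from $\vdash h\to f$ infer $\vdash f$. Here $h$ is $Fac(s,t;q,r)$ with basic terms $s,t$, or $Near(\varphi,\psi;q)$, or, if the language has $Pr$, $Mark(\varphi;q)$. The letters $q,r$ are distinct and do not occur in $f,s,t,\varphi,\psi$.

The system $AX(\mathcal L)$ consists of I and II, together with III if $\mathcal L$ has $Pr$, and with IV–VI if $\mathcal L$ has $D$. For finite metric structures we add a scheme *Fin*, which depends on the language.

| Language | Fin |
|---|---|
| $\mathcal L^{ED}$ | $ED(\varphi)=0\wedge ED(\psi)=0\to ED(\varphi\wedge\psi)=0$ |
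| $\mathcal L^{ED,Pr}$ | $ED(\varphi)=0\to Pr(\varphi)=1$ |
| $\mathcal L^{ED,D}$ and $\mathcal L^{ED,Pr,D}$ | $D(\varphi,\neg\varphi)>0$ |

Each version fails in a suitable structure with two points at distance 0.

Lee's completeness proof adds finitely many linear constraints to the given formula and solves the resulting system. Once $D$ is present, no list that depends only on the letters of the formula can serve this purpose.

**Theorem 7.** *There is no finite set $\Phi$ of valid formulas from which $Axiom_L$ derives all valid formulas of $\mathcal L^{ED,D}$ in two letters $q,r$.*

*Proof.* Suppose that $\Phi$ is such a set. Treat basic terms as real variables. Let $T$ be the projection of the solution set of $\bigwedge\Phi\wedge Sep(q)\wedge Const(r)$ to the coordinates $(ED(q),ED(r),ED(q\vee r))$. By Fourier–Motzkin elimination, $T$ is a finite Boolean combination of half-spaces.

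By Lemmas 5 and 6, $T$ contains $G=\{(\alpha,\beta,\alpha\beta):\alpha,\beta\in[0,1]\}$. If $(\alpha,\beta,\gamma)\notin G$, then $\neg(Fac(\alpha,\beta;q,r)\wedge ED(q\vee r)=\gamma)$ is valid. It therefore follows from $\Phi$, and $(\alpha,\beta,\gamma)\notin T$. So $T=G$. This is impossible, since the section $\alpha=\beta$ of $G$ is an arc of a parabola. □

### 5.3 Soundness and completeness

**Theorem 8.** *Let $\mathcal L$ be any of the four languages, and let $f\in\mathcal L$.*

1. *$AX(\mathcal L)$ proves $f$ if and only if $f$ is true in all structures. The same holds with "all finite structures" or "all countable metric structures" in place of "all structures".*
2. *$AX(\mathcal L)+Fin$ proves $f$ if and only if $f$ is true in all finite metric structures.*

For $\mathcal L^{ED}$ and pseudometrics, item 1 is Lee's theorem.

We first fix some terminology, relative to the system in question. Over a finite set $\Pi_1$ of letters, substitution lets us regard the arguments of basic terms as elements of the finite algebra $B(\Pi_1)$. An assignment of real numbers to these terms is *admissible* if it satisfies the instances over $\Pi_1$ of those groups among II–IV that belong to the system, and of *Fin* if it is present. This is a finite list of conditions, since repeated arguments in inclusion-exclusion can be removed.

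For an admissible assignment, $a\mapsto ED(\neg a)$ is a belief function. By Möbius inversion (Shafer 1976), there is a probability distribution $m$ on the nonempty sets $F$ of valuations of $\Pi_1$ such that

$$ED(a)=\sum_{F\cap a=\emptyset}m(F).\tag{5}$$

A set $F$ is *focal* if $m(F)>0$.

*Proof of Theorem 8.* Groups I–IV are sound by Section 2 and the inequality $d(x,\varphi)\le1_{(\neg\varphi)^M}(x)$. Group V is sound by Lemma 5 and Theorem 1. In a finite metric structure, disjoint sets have positive distance, and $ED(\varphi)=0$ is equivalent to $Pr(\varphi)=1$. So *Fin* is true there.

Consider the rule *Fresh*. If $f$ fails in $M$, Lemma 6 gives a structure in which $h$ holds and $f$ still fails. For $h=Fac(s,t;q,r)$ we take $\alpha,\beta$ to be the values of $s,t$ in $M$. Hence the rule preserves validity, and it also preserves truth in all finite metric structures.

For completeness, let $f$ be consistent, meaning that $\neg f$ is not provable. Let $\Pi_0$ be its set of letters. We find a representing pair over $\Pi_0$, with finite support, whose values satisfy $f$. If *Fin* is present, it will also satisfy $\delta(a,\neg a)>0$ for all $a$. Theorem 3 then gives models of all the required kinds.

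Suppose that $\mathcal L$ does not have $D$. Some admissible assignment over $\Pi_0$ satisfies $f$, since otherwise $Axiom_L$ would derive $\neg f$ from finitely many axioms. Lemma 9 below gives the pair.

Suppose that $\mathcal L$ has $D$. For all $a,b\in B(\Pi_0)$, conjoin $Near(a,b;q_{ab})$ to $f$. If $\mathcal L$ has $Pr$, also conjoin $Mark(a;q_a)$ for all $a\in B(\Pi_0)$. Use a new letter each time, and let $Q$ be the set of these letters. Each step preserves consistency: if $\neg(g\wedge h)$ is provable, then so is $h\to\neg g$, and *Fresh* gives $\neg g$. Apply Lemma 10 to the resulting formula, and then Lemma 11 to the assignment obtained. □

**Lemma 9.** *In a language without $D$, every admissible assignment over a finite $\Pi_0$ agrees with a representing pair of finite support. The gap function and the profiles in the support can be chosen to take only the values 0 and 1. If Fin is present, the pair can instead be chosen with $\delta(a,\neg a)>0$ for all $a$.*

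*Proof.* We choose numbers $\lambda(u,F)\ge0$ that vanish unless $u\in F$ and satisfy $\sum_u\lambda(u,F)=m(F)$. Put $p(u)=\sum_F\lambda(u,F)$.

If the language has $Pr$, we also require $p(u)=Pr(\{u\})$. By the supply–demand theorem (Gale 1957), this is possible exactly when $m(\mathcal G)\le Pr(\bigcup\mathcal G)$ for every family $\mathcal G$ of focal sets. The condition holds, because (5) and domination give

$$m(\mathcal G)\le ED(\neg\textstyle\bigcup\mathcal G)\le Pr(\bigcup\mathcal G).$$

Give the profile $(u,v_F)$ the weight $\lambda(u,F)$, and take the gap function $\delta_0$. By (5), this pair has the required values.

Now suppose that *Fin* is present. Let $Y=\{u:m(\{u\})=0\}$, and note that $m(\{u\})=ED(\neg\{u\})$. We can arrange that $p$ vanishes on $Y$. With $Pr$, this follows directly from *Fin*. Without $Pr$, repeated use of *Fin* gives $ED(\neg Y)=0$. So every focal set has a point outside $Y$, and we let $\lambda$ put its mass on that point.

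For each $u$ with $p(u)>0$, put $\theta_u=m(\{u\})/p(u)$. Since $\lambda(u,\{u\})=m(\{u\})$, we have $0<\theta_u\le1$. If $\theta_u=1$, keep the profile $(u,v_{\{u\}})$ with weight $p(u)$. Otherwise replace the profiles with first component $u$ by the profiles

$$\bigl(u,\ \theta_uv_{\{u\}}+(1-\theta_u)v_F\bigr)\quad\text{with weights}\quad\frac{\lambda(u,F)}{1-\theta_u},\qquad u\in F\ne\{u\}.$$

The displayed function is 0 on sets containing $u$, is $\theta_u$ on the other sets meeting $F$, and is 1 elsewhere. So it is minitive. The new weights sum to $p(u)$, and the weighted sum of the new functions is

$$\theta_up(u)\,v_{\{u\}}+\sum_{F\ne\{u\}}\lambda(u,F)v_F=\sum_F\lambda(u,F)v_F .$$

Thus $Pr$ and $ED$ are unchanged. Let $\theta=\min_u\theta_u>0$. One of any two disjoint sets omits $u$, so all the profiles now in use respect $\delta_\theta$. □

The next lemma recovers multiplication from the linear axioms.

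**Lemma 10.** *In a language with $D$, let $g$ be a consistent formula over a finite set $\Pi_1$ of letters. Then some admissible assignment over $\Pi_1$ satisfies $g$ and all the inequalities (3) over $\Pi_1$.*

*Proof.* Enumerate all pairs $(s,t)$ of basic terms over the whole of $\Pi$. Starting with $g$, add for each pair in turn a formula $Fac(s,t;q,r)$. Choose $q,r$ so that they occur neither in $s,t$ nor in the finitely many earlier formulas. Define $s*t$ to be the basic term $ED(q\vee r)$.

By *Fresh*, every finite conjunction of these formulas is consistent. By Zorn's lemma, they lie in a set $\Sigma$ that is maximal with this property. The set $\Sigma$ contains all theorems, is closed under modus ponens, and contains exactly one of each formula and its negation. For all basic $s,t$, it contains a formula $[s\cdot t=s*t]$.

Let $V$ be the real vector space with the basic terms as a basis, and extend $*$ bilinearly to $V$. Put

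$$C=\{x\in V:(x\ge0)\in\Sigma\},\qquad N=C\cap(-C).$$

By $Axiom_L$, $C$ is a convex cone and $C\cup(-C)=V$. So $A=V/N$ is a linearly ordered real vector space.

The sign axiom for $\ge$ gives $C*C\subseteq C$. If $x\in N$ and $y\in C$, applying this to $x$ and to $-x$ shows that $x*y$ and $y*x$ lie in $N$. The same follows for $y\in-C$. Hence $*$ induces a bilinear product on $A$. By the sign axiom for $>$, a product of positive elements is positive.

Let $\mathbf 1$ be the class of $ED(\bot)$, which is positive. The unit and exchange axioms give

$$x*\mathbf 1=x,\qquad x*(y*z)=y*(x*z)$$

for the classes of basic terms, and so for all of $A$ by linearity. Taking $z=\mathbf 1$ gives commutativity. Associativity follows from

$$x*(y*z)=x*(z*y)=z*(x*y)=(x*y)*z .$$

So $A$ is an ordered integral domain that contains a copy $\mathbb R\mathbf 1$ of the reals.

Since $ED(\bot)=1$ is an axiom, $(x\ge\alpha)\in\Sigma$ if and only if $x\ge\alpha\mathbf 1$ in $A$. Thus every formula of $\Sigma$ is true in $A$ when each basic term denotes its class. In particular, $g$ and the conditions of admissibility hold in $A$. By the triangle axiom, so do the inequalities (3).

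Over $\Pi_1$, these requirements form a finite Boolean combination of polynomial inequalities with real coefficients. They have a solution in the real closure of the ordered fraction field of $A$. By Tarski's transfer principle, such a system has a solution in $\mathbb R$ whenever it has one in a real closed extension of $\mathbb R$ (Bochnak, Coste, & Roy 1998). □

The last lemma shows that the formulas $Near$ and $Mark$ remove obstructions such as the one in Example 1.

**Lemma 11.** *In a language with $D$, let $\Pi_0$ and $Q$ be as in the proof of Theorem 8. Suppose that an admissible assignment over $\Pi_0\cup Q$ satisfies (3), all the formulas $Near(a,b;q_{ab})$ and, if $Pr$ is present, all the formulas $Mark(a;q_a)$. Then its restriction to $\Pi_0$ agrees with a representing pair of finite support.*

*Proof.* Let $\delta$ be the restriction of $D$ to $B_0=B(\Pi_0)$. It is a gap function by group IV. If *Fin* is present, then $\delta(a,\neg a)>0$.

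Take $m$ as in (5) for the letters $\Pi_0\cup Q$. Let $Z(\chi)$ be the family of focal sets disjoint from $\chi$. Then

$$ED(\chi)=m(Z(\chi)),\qquad Z(\chi\vee\chi')=Z(\chi)\cap Z(\chi').$$

For $q\in Q$, the families $Z(q)$ and $Z(\neg q)$ are disjoint. By $Sep(q)$, they contain all focal sets between them. So $q$ is constant on every focal set.

Call a conjunction $c=\bigwedge_{q\in Q}\pm q$ a *cell*. The family $Z(\neg c)$ consists of the focal sets contained in $c$, and we have just seen that these families partition the focal sets. Put $w_c=ED(\neg c)$. For $a\in B_0$ we obtain

$$\sum_cw_c=1,\qquad 0\le ED(\neg c\vee a)\le w_c,\qquad ED(a)=\sum_cED(\neg c\vee a).\tag{6}$$

For each cell with $w_c>0$, define

$$v_c(a)=ED(\neg c\vee a)/w_c .$$

We show that $v_c$ is minitive. Clearly $v_c(\bot)=1$. Fix $a,b\in B_0$, and let $q=q_{ab}$. Suppose that $c$ implies $q$, so that $Z(\neg c)\subseteq Z(\neg q)$. Focal sets have positive mass, so the equation $ED(\neg q\vee a)=ED(\neg q\vee a\vee b)$ gives $Z(\neg q)\cap Z(a)\subseteq Z(b)$. Hence

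$$Z(\neg c\vee a)=Z(\neg c\vee a\vee b)\subseteq Z(\neg c\vee b).$$

It follows that $v_c(a\vee b)=v_c(a)\le v_c(b)$. If $c$ implies $\neg q$, the other equation of $Near$ gives $v_c(a\vee b)=v_c(b)\le v_c(a)$ in the same way.

Next, take $\chi=\neg c$ in (3) and divide by $w_c$. This gives $v_c(a)+v_c(b)\ge\delta(a,b)$.

It remains to choose a valuation $u_c$ of $\Pi_0$. Suppose first that $Pr$ is absent. Since $v_c$ is minitive and $v_c(\top)=0$, some $u_c$ has $v_c(\{u_c\})=0$. Then $(u_c,v_c)$ is a profile.

Suppose now that $Pr$ is present. Domination gives $w_c\le Pr(c)$ for all cells. Both sides sum to 1, so $Pr(c)=w_c$. By $Mark(a;q_a)$,

$$Pr(c\wedge a)=Pr(c\wedge q_a)\in\{0,w_c\}.$$

So when $w_c>0$, the conditional probability given $c$ is a point mass on $B_0$. Let $u_c$ be its point. If $u_c\in a$, then $ED(\neg c\vee a)\le Pr(c\wedge\neg a)=0$. Thus $(u_c,v_c)$ is again a profile. Moreover, $Pr(a)$ is the sum of the positive $w_c$ with $u_c\in a$.

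In both cases, let $\mu$ give the profile $(u_c,v_c)$ the weight $w_c$. By (6), the pair $(\delta,\mu)$ has the required values. □

### 5.4 Strong completeness

The set $\{ED(q)>0\}\cup\{ED(q)\le1/k:k\ge1\}$ is finitely satisfiable but has no model. So strong completeness needs an infinitary rule. We use the Archimedean rule:

$$\text{from } g\to t\ge\alpha-1/k\text{ for all }k\ge1,\text{ infer } g\to t\ge\alpha .$$

Write $\Gamma\vdash_\omega f$ if $f$ lies in the least set that contains $\Gamma$ and the theorems of $AX(\mathcal L)$, and is closed under modus ponens and this rule. In particular, *Fresh* is never applied to hypotheses.

**Theorem 12.** *Let $\mathcal L$ be any of the four languages, and let $\Gamma\cup\{f\}\subseteq\mathcal L$ be countable. Then $\Gamma\vdash_\omega f$ if and only if $f$ holds in every structure satisfying $\Gamma$, and if and only if it holds in every metric structure satisfying $\Gamma$. Here structures have arbitrary σ-algebras, as in Definition 1.*

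*Proof.* Both rules preserve truth in a structure, which gives soundness. The deduction theorem holds for $\vdash_\omega$. Indeed, $\{f':\Gamma\vdash_\omega h\to f'\}$ contains $\Gamma$, $h$ and all theorems, and is closed under both rules. For the Archimedean rule, replace $g$ by $h\wedge g$.

Suppose that $\Gamma\nvdash_\omega f$. Then $\Gamma_0=\Gamma\cup\{\neg f\}$ is consistent for $\vdash_\omega$. Choose a countable subfield $\mathbb K\subset\mathbb R$ containing all numbers in $\Gamma_0$, and enumerate the inequalities $t\ge\alpha$ over $\mathbb K$. At step $n$, add the current inequality to $\Gamma_n$ if this preserves consistency. Otherwise add $t<\alpha-1/k$ for a $k$ that preserves consistency. Such a $k$ exists, since otherwise the Archimedean rule would derive $t\ge\alpha$ from $\Gamma_n$.

Let $\Delta$ be the set of formulas derivable from some $\Gamma_n$. It contains all theorems, is closed under modus ponens, contains no contradiction, and decides every formula over $\mathbb K$. For a basic term $s$, put

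$$e(s)=\sup\{\alpha\in\mathbb Q:(s\ge\alpha)\in\Delta\}.$$

This number lies in $[0,1]$, because $0\le s\le1$ is a theorem by Theorem 8. Extend $e$ linearly to all terms. By rational approximation of the basic terms and $Axiom_L$,

$$\gamma<e(t)<\gamma'\quad\text{implies}\quad(\gamma\le t\le\gamma')\in\Delta.\tag{7}$$

Consider an inequality $t\ge\alpha$ over $\mathbb K$. If it lies in $\Delta$, then (7) gives $e(t)\ge\alpha$. If it does not, then $\Delta$ contains some $t<\alpha-1/k$, and (7) gives $e(t)\le\alpha-1/k$. Therefore $e$ satisfies $\Gamma_0$.

Enumerate the basic terms of $\mathcal L$ as $s_1,s_2,\dots$. By (7), the formula saying that $|s_i-e(s_i)|\le1/n$ for all $i\le n$ lies in $\Delta$. So it is consistent, and it has a model by Theorem 8. Let $(\delta_n,\mu_n)$ be a representing pair for this model over the whole of $\Pi$.

The algebra $B(\Pi)$ is countable, and $K$ is compact and metrizable. Along a subsequence, therefore, $\delta_n\to\delta$ pointwise and $\mu_n\to\mu$ weakly. Conditions G1–G4 are closed, so $\delta$ is a gap function. For all $a,b$, along this subsequence,

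$$\int\bigl(\delta(a,b)-v(a)-v(b)\bigr)^+d\mu=\lim_n\int\bigl(\delta(a,b)-v(a)-v(b)\bigr)^+d\mu_n\le\lim_n|\delta(a,b)-\delta_n(a,b)|=0 .$$

Hence $\mu(K_\delta)=1$. The functions $v(a)$ and $1_{u\in a}$ are continuous on $K$, so $(\delta,\mu)$ has the values $e$. Theorem 3 now gives a metric structure that satisfies $\Gamma_0$. □

The countability assumption cannot be dropped. The set $\{ED(q)\ne\alpha:\alpha\in\mathbb R\}$ has no model. Each of its countable subsets has one, and a derivation uses only countably many hypotheses.

## 6 Complexity of satisfiability

In this section all coefficients are rational and written in binary. The class ∃ℝ consists of the problems that reduce in polynomial time to the existential theory of the real numbers.

**Lemma 13.** *Let $f$ contain $N$ distinct basic terms, and let $M$ be a finite model of $f$. Then $f$ holds in a subspace of $M$ with at most $(N+1)^2+2N$ points, under a suitable probability measure.*

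*Proof.* By Carathéodory's theorem, we can replace $P$ by a measure on at most $N+1$ points without changing the $ED$ and $Pr$ terms of $f$. Keep these points. For each of them and each term $ED(\varphi)$ of $f$, keep a nearest point of $\varphi^M$, if this set is nonempty. For each term $D(\varphi,\psi)$, keep a closest pair, if both sets are nonempty. Passing to a subspace cannot decrease distances to sets or between sets, and the chosen points still attain the relevant minima. □

**Theorem 14.** *With rational coefficients, satisfiability is NP-complete for $\mathcal L^{ED}$ and $\mathcal L^{ED,Pr}$. It is ∃ℝ-complete for $\mathcal L^{ED,D}$ and $\mathcal L^{ED,Pr,D}$.*

The case of $\mathcal L^{ED}$ already follows from Lee's theorem and the results of Fagin, Halpern, & Megiddo (1990) on belief functions.

*Proof.* A propositional formula $\varphi$ is satisfiable if and only if $ED(\varphi)<1$ is. This gives NP-hardness.

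Suppose that $f$ is satisfiable and has no $D$. Lemma 9 and the construction for Theorem 3(2) give a finite model with all distances in $\{0,1\}$. By Lemma 13, we may assume that it has $O(N^2)$ points. Guess the distances, the valuations of the letters of $f$, and the truth values of the inequalities in $f$. Check that the distances form a pseudometric and that the truth values make $f$ true. What remains is a system of strict and weak linear inequalities in the point masses, which is decidable in polynomial time. So the problem is in NP.

With $D$, Theorem 4 and Lemma 13 again give a model with $O(N^2)$ points. Introduce real variables for the masses, the distances, the truth values of the subformulas at each point, and the required minima. The statement that they describe a model of $f$ is an existential sentence of polynomial size. So the problem is in ∃ℝ.

For hardness we use the problem ETR-INV. It asks whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution in $[\frac12,2]^n$. It is ∃ℝ-complete (Abrahamsen, Adamaszek, & Miltzow 2018, Theorem 7).

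Take a letter $p_i$ for each variable, write $s_i=ED(p_i)$, and require $\frac14\le s_i\le1$. Translate the three kinds of equation as

$$s_i=\tfrac12,\qquad s_i+s_j=s_k,\qquad Fac(s_i,s_j;q,r)\wedge ED(q\vee r)=\tfrac14,$$

with new letters $q,r$ for each equation of the third kind. The conjunction is a formula of $\mathcal L^{ED,D}$. By Lemma 5, any model of it gives the solution $x_i=2s_i$. Conversely, take a solution and start from a one-point structure. Apply Lemma 6(1) once for each variable to arrange $ED(p_i)=x_i/2$, and then once for each equation of the third kind. By Lemma 5, the result is a model. □

## 7 Discussion

All three extensions in Lee's question have complete finitary systems. For probability, the single axiom $ED(\varphi)\le Pr(\neg\varphi)$ accounts for the whole interaction with expected distance. For set distance, the inequality (3) accounts for it once the space has been divided according to which sets are nearer. The product in (3) raises the complexity from NP to ∃ℝ, although the syntax remains linear.

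Some questions remain. Theorem 7 excludes a finite list of axioms for each finite vocabulary, and Example 1 shows that (3) alone does not guarantee a model. We have not determined which of the three forms of *Fresh* could be replaced by simple axiom schemes. Our base measure is always a probability measure, and we make no claim about nonadditive ones. One could also add the Hausdorff distance between propositions. It imposes upper bounds on distances at every point, including the leaves of our stars, so it would need a different representation theorem.
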